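# Efficiency Ordering of Linear Convergence Rates in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Doshi and Eun showed that a more efficient Monte Carlo sampler gives stochastic gradient descent (SGD) a smaller limiting covariance. When the model interpolates the data, this covariance is zero for every sampler, and SGD with a constant step size converges linearly. We ask whether efficiency then orders the linear rates. For reversible chains we prove that it orders the $L^p$ rates, on every problem and at every step size, if and only if $p$ is a positive even integer. In particular it orders mean-square rates but not almost sure rates. The same dichotomy holds for the non-backtracking versus the simple random walk on arbitrary graphs, for step sizes $\gamma\le 1/L$, and this threshold is sharp. We also give a variational formula that recovers the mean-square exponent from asymptotic variances within a factor $1+O(\gamma L)$, uniformly in the dimension, the graph size and the mixing time. As a consequence, a $c$-fold gain in efficiency yields $c$-fold faster convergence at $c$ times the step size, up to that factor.

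## 1 Introduction

Consider the finite-sum problem
$$\min_{\theta\in\mathbb R^d}\ f(\theta)=\sum_{i=1}^n\pi_i\,G(\theta,i),$$
where $\pi$ is a positive probability vector on $[n]=\{1,\dots,n\}$. SGD with step size $\gamma$ performs the updates
$$\theta_{t+1}=\theta_t-\gamma\nabla G(\theta_t,X_{t+1}),\tag{1}$$
where the input sequence $\{X_t\}$ has stationary distribution $\pi$. In decentralized learning the input is a walk on a communication graph, and the designer must decide which walk to use.

**Efficiency ordering and interpolation:** One input is more *efficient* than another if it estimates every expectation with no larger asymptotic variance (AV). For diminishing step sizes, Hu, Doshi and Eun [1] proved that this ordering passes to the covariance in the central limit theorem for SGD. That covariance is generated by the gradients $\nabla G(\theta^*,i)$ at the minimizer. For consistent linear systems and overparameterized models all these gradients vanish, so the comparison reads $0\le 0$. Performance is then a matter of the exponential decay of a product of dependent, noncommuting matrices. Does a more efficient input make this product decay faster?

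**Existing approach - Bounds on linear rates:** For least squares with Markovian data, the worst-case time constant is the mixing time multiplied by the condition number, up to logarithms [2]. When every summand is strongly convex, Even [3] obtains a linear rate valid for any input. Bounds of either kind cannot rank two inputs on a given problem. Direct comparisons have concentrated on shuffling versus i.i.d. sampling [4], where shuffling can lose [5]. For the expected update over an epoch, shuffling is now known to be no worse for $\gamma L=O(n^{-1/2})$, and this range is optimal [6, 7].

**Alternative approach - Comparison of kernels:** The theory of Peskun and Tierney [8, 9] orders AVs. It has been extended to non-backtracking walks [10, 11], to alternating reversible kernels [12] and to skew-reversible chains [13]. For scalar products along a reversible chain, comparisons of growth rates are classical [14, 15], and related arguments give matrix concentration bounds [16]. The proof of our first theorem combines the interpolation argument of [9, 12, 13] with the moment operator of a Markov jump linear system [17]. We know of no earlier result that orders the exact rates of (1) by efficiency in dimension $d\ge2$.

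**Contributions:** We show that efficiency ordering of reversible chains is equivalent to ordering of the $L^p$ rates of SGD for even $p$, without any restriction on the step size (Corollary 3.3). This follows from a non-asymptotic inequality that also covers non-backtracking walks (Theorem 3.2). We then express the mean-square exponent through AVs, with a relative error that does not depend on mixing (Theorem 3.5). This identifies the gain from non-backtracking on $k$-regular graphs as the factor $k/(k-2)$ (Proposition 4.1). Finally, we show that the ordering fails for every other $p$, for non-backtracking walks with $\gamma>1/L$, and under momentum (Theorem 5.1). The proofs are in the appendices.

## 2 Modeling setup

**Basic notations:** We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\le_L$ for the Loewner order on self-adjoint operators. "Even $p$" means $p\in\{2,4,6,\dots\}$. In a graph, node $i$ has neighborhood $N(i)$ and degree $d_i$.

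**Asymptotic variance:** For $g:[n]\to\mathbb R$ let
$$\sigma_X^2(g)=\lim_{t\to\infty}\frac1t\operatorname{Var}\Big(\sum_{s=1}^t g(X_s)\Big),$$
and let $\Sigma_X(g)$ be the corresponding covariance matrix when $g$ is vector-valued. For inputs with the same $\pi$, we write $X\ge_E Y$ if $\sigma_X^2(g)\le\sigma_Y^2(g)$ for all $g$. For irreducible $\pi$-reversible chains, a theorem of Mira and Geyer (see [18, Theorem 7]) states that
$$X\ge_E Y\iff P_X\le_L P_Y\ \text{ on }L^2(\pi).\tag{2}$$
Peskun domination, meaning $P_X(i,j)\ge P_Y(i,j)$ for all $i\ne j$, implies $P_X\le_L P_Y$.

**Input sequences with memory:** We consider inputs $X_t=\phi(Z_t)$, where $Z$ is a stationary Markov chain on a finite set $\mathcal Z$ with positive law $\nu$. Functions on $[n]$ are viewed as functions on $\mathcal Z$ through $\phi$, and $\Pi$ is the orthogonal projection of $L^2(\nu)$ onto them.

**Definition 2.1.** The input is *alternating* if $Z$ has kernel $TS$, where $S$ and $T$ are $\nu$-reversible Markov kernels and $T$ never changes the value of $\phi$. It is *refreshing* if, in addition, $Z$ is irreducible and $\|T-\Pi\|\le 1/2$.

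Every irreducible reversible chain is refreshing: take $\mathcal Z=[n]$, $S=P$ and $T=\Pi=I$. The definition therefore places no restriction on mixing. Non-Markovian examples appear in Section 4.

## 3 Efficiency Ordering of Linear Rates

We work under the following assumptions.

- **(A1)** The step size $\gamma>0$ is constant.
- **(A2)** $\nabla G(\theta,i)=H_i(\theta-\theta^*)$, with symmetric matrices $0\le_L H_i\le_L LI$.
- **(A3)** The input is $X_t=\phi(Z_t)$ for a stationary finite chain $Z$ with positive law $\nu$.

A *problem* is a choice of $d$, $(H_i)$ and $\gamma$. Put $A_i=I-\gamma H_i$ and $M_t=A_{X_t}\cdots A_{X_1}$, so that $\theta_t-\theta^*=M_t(\theta_0-\theta^*)$. The rates are
$$r_p(X)=\lim_{t\to\infty}\big(\mathbb E\|M_t\|^p\big)^{1/(pt)}\quad(p>0),\qquad \log r_0(X)=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|M_t\|.$$
The limits exist by subadditivity, and $r_0$ is the almost sure rate when $Z$ is irreducible. Smaller rates are better. We call $\lambda_X(\gamma)=-\log r_2(X)$ the *mean-square exponent*.

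For non-asymptotic statements, fix an initial error that is independent of $Z$ and rotation invariant, with finite nonzero $p$-th moment. Set
$$m_X(t)=\mathbb E\|\theta_t-\theta^*\|^p,\qquad R_X(z)=\sum_{t\ge0}z^t\,m_X(t).$$
For even $p$, let $\mathcal P$ be the space of functions $u(\zeta,x)$ on $\mathcal Z\times\mathbb R^d$ that are homogeneous polynomials of degree $p$ in $x$. The moment operator on $\mathcal P$ is
$$(\mathcal Lu)(\zeta,x)=\mathbb E\big[u(Z_1,A_{X_1}x)\mid Z_0=\zeta\big].$$
The next lemma collects standard facts in the form we need.

**Lemma 3.1.** *Let $p$ be even and let $\rho$ be the spectral radius of $\mathcal L$.*

*(i) We have $\rho=r_p(X)^p$. For $z>0$, $R_X(z)<\infty$ if and only if $z\rho<1$. If $\rho>0$, then $\rho$ is an eigenvalue of $\mathcal L$.*

*(ii) In place of (A2), let each $G(\cdot,i)$ be convex, $C^2$, $L$-smooth and minimized at $\theta^*$. Put $H_i=\nabla^2G(\theta^*,i)$ and let $\gamma L\le2$. Then*
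$$\lim_{\delta\downarrow0}\ \sup_{\|\theta_0-\theta^*\|\le\delta}\ \limsup_{t\to\infty}\big(\mathbb E\|\theta_t-\theta^*\|^p\big)^{1/(pt)}=r_p(X).$$

By part (ii), our results on $r_p$ for even $p$ also describe the local rates of non-quadratic problems. We now state the comparison theorem.

**Theorem 3.2.** *Let $X$ and $Y$ be alternating inputs on the same $(\mathcal Z,\nu,\phi)$, with $S_X\le_L S_Y$ and $T_X\le_L T_Y$. Suppose that $T_X=T_Y$ or that $\gamma L\le1$. Then for every even $p$,*
$$R_X(z)\le R_Y(z)\quad\text{for all }z>0,\qquad\text{and}\qquad r_p(X)\le r_p(Y).$$

**Corollary 3.3.** *Let $X$ and $Y$ be irreducible $\pi$-reversible chains and let $p$ be even. Then $X\ge_E Y$ if and only if $r_p(X)\le r_p(Y)$ for every problem.*

The step size in Corollary 3.3 is arbitrary. Hence every step size that is mean-square stable for $Y$ is also mean-square stable for a more efficient $X$.

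**Remark 3.4.** For $z<1$, Theorem 3.2 compares the errors exactly at an independent geometric time. If $\gamma L\le 2$, it also gives, for every horizon $N\ge2$,
$$\sum_{t<N}m_X(t)\le\frac{e}{e-1}\sum_{t<N}m_Y(t).$$
To see this, take $z=1-1/N$ and note that $m_X$ and $m_Y$ are nonincreasing. Chebyshev's sum inequality gives $R_X(z)\ge(1-e^{-1})\sum_{t<N}m_X(t)$. The weights $z^t$ are at most $1$ and sum to $N$, so $R_Y(z)\le\sum_{t<N}m_Y(t)$.

We next determine how much a gain in efficiency is worth. Let
$$\mathcal I_X(U)=\sup_{g:[n]\to\mathbb R}\big\{2\operatorname{Cov}_\pi(U,g)-\sigma_X^2(g)\big\}\in[0,\infty]$$
be the convex dual of the AV. For matrix-valued $U$, we sum $\mathcal I_X$ over the entries. Define
$$\mathcal E_X(\gamma)=\min_{U\ne0}\ \frac{\mathcal I_X(U)+\gamma\sum_i\pi_i\operatorname{Tr}(U_iH_iU_i)}{\sum_i\pi_i\operatorname{Tr}(U_i^2)},\tag{3}$$
where $U=(U_i)_{i\in[n]}$ ranges over families of symmetric $d\times d$ matrices. The input enters (3) only through $\pi$ and its AVs.

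**Theorem 3.5.** *For every refreshing input and every problem with $\gamma L\le1/10$,*
$$(1-\gamma L)^{4}\,\mathcal E_X(\gamma)\ \le\ \lambda_X(\gamma)\ \le\ (1-\gamma L)^{-5}\,\mathcal E_X(\gamma).$$

A perturbation expansion in $\gamma$ would need $\gamma L$ to be small relative to the spectral gap of the input. Theorem 3.5 has no such requirement, so it also covers problems whose convergence is limited by communication.

**Corollary 3.6.** *Let $X$ and $Y$ be refreshing inputs with the same $\pi$, and let $\gamma L\le1/10$.*

*(i) If $c\ge1$ and $\sigma_X^2(g)\le\sigma_Y^2(g)/c$ for all $g$, then*
$$\lambda_X(\gamma)\ge(1-\gamma L)^9\,c\,\lambda_Y(\gamma/c).$$

*(ii) Suppose that $\nabla^2f\ge_L\mu I$, that $\sigma_X^2(g)\le\tau\operatorname{Var}_\pi(g)$ for all $g$, and that*
$$\operatorname{Tr}\Sigma_X(\nabla G(\theta,\cdot))\le2\Lambda\,\big(f(\theta)-f(\theta^*)\big)\quad\text{for all }\theta.$$
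*If $\gamma\Lambda\le1/4$, then $\lambda_X(\gamma)\ge0.3\min\{1/\tau,\ \gamma\mu\}$.*

Part (i) is an analogue, for efficiency, of the linear scaling rule for mini-batches [19]. With the largest permitted step size, part (ii) gives the time constant $O(\tau+(L+\Lambda)/\mu)$. The choice $\Lambda=\tau L$ is always valid and gives the worst-case product $\tau L/\mu$. The bound is smaller whenever the gradients have little variance along the slow modes of the chain.

## 4 Applications: Faster SGD under Interpolation

**Non-Backtracking versus Simple Random Walk:** On a connected graph, the simple random walk (SRW) moves to a uniform neighbor. The non-backtracking random walk (NBRW) excludes the node it just left, unless it is at a leaf. Both have $\pi_i\propto d_i$.

Let $\mathcal Z=\{(i,j):j\in N(i)\}$ record the current and previous nodes, with $\nu$ uniform and $\phi(i,j)=i$. Let $T$ replace $j$ by the next node to be visited, and let $S$ swap the two coordinates. On the states with first coordinate $i$,
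$$T_{\rm SRW}=\Pi,\qquad T_{\rm NBRW}=\Pi-\frac{I-\Pi}{d_i-1},\tag{4}$$
where the last term is absent if $d_i=1$. Both walks are thus alternating.

**Proposition 4.1.** *(i) On every connected graph, for every problem with $\gamma L\le1$ and every even $p$,*
$$R_{\rm NBRW}\le R_{\rm SRW}\qquad\text{and}\qquad r_p({\rm NBRW})\le r_p({\rm SRW}).$$

*(ii) Suppose all degrees lie in $[3,k]$ and $\gamma L\le1/10$. With $c=k/(k-2)$,*
$$\lambda_{\rm NBRW}(\gamma)\ge(1-\gamma L)^9\,c\,\lambda_{\rm SRW}(\gamma/c).$$
*If the graph is $k$-regular, the reverse inequality holds with $(1-\gamma L)^{-9}$ in place of $(1-\gamma L)^9$.*

On any cubic graph, therefore, NBRW at three times the step size converges three times as fast as SRW, up to a factor $1+O(\gamma L)$. Part (i) includes the Kaczmarz method, in which each $A_i$ is an orthogonal projection.

The argument for (i) also covers Neal's non-backtracking modification of any reversible chain $P$ [10]. There $\nu(i,j)=\pi_iP(i,j)$, and $T$ Peskun-dominates $\Pi$.

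**Shuffling versus i.i.d. Input Sequence:** By Corollary 3.3, forbidding immediate repetitions in uniform sampling never worsens an even-moment rate, at any step size. Single shuffling behaves differently, even though its AV is zero [1].

A familiar example (cf. [4]) shows this. Take $H_i=I-a_ia_i^T$, where $a_i\in\mathbb R^2$ is the unit vector at angle $\pi i/n$, and fix $\gamma\in(0,1]$. Uniform i.i.d. sampling has $r_2^2=(1+(1-\gamma)^2)/2$ for all $n\ge2$. For the cyclic order, $r_2$ is the spectral radius of $\operatorname{diag}(1,1-\gamma)$ times a rotation by $\pi/n$, which tends to $1$ as $n\to\infty$. NBRW on the $n$-cycle has the same rate. So "refreshing" cannot be weakened to "alternating" in Theorem 3.5.

## 5 Counterexamples

Consider the Kaczmarz method for four lines through the origin of the plane, spaced $45^\circ$ apart. SRW on the 4-cycle has eigenvalues $1,0,0,-1$, so it is more efficient than i.i.d. sampling. A direct calculation gives
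$$r_p({\rm SRW})^p=2^{-p/2},\qquad r_p({\rm i.i.d.})^p=\tfrac14+\tfrac12\,2^{-p/2}.$$
The two agree at $p=2$, and the more efficient chain is slower for $0<p<2$. The next theorem shows that such a reversal occurs for every $p$ that is not even, and that Peskun domination does not prevent it.

**Theorem 5.1.** *(i) Let $p\in[0,\infty)\setminus\{2,4,6,\dots\}$. Each of the following occurs for a problem with $d=2$ and $\gamma L=1$:*

- *an irreducible reversible chain $X$ Peskun-dominates another such chain $Y$, and $r_p(X)>r_p(Y)$;*
- *on a connected graph, $r_p({\rm NBRW})>r_p({\rm SRW})$.*

*(ii) For every $\varepsilon>0$ there is a problem on the 4-cycle with $\gamma L=1+\varepsilon$ such that $r_p({\rm NBRW})>r_p({\rm SRW})$ for all $p\ge0$.*

*(iii) For every $\beta\in(0,1)$, adding the momentum term $\beta(\theta_t-\theta_{t-1})$ to (1) makes Corollary 3.3 false, already for $p=n=2$ and $d=1$.*

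Almost sure exponents were known to be non-monotone in the switching rate for nonsymmetric linear systems [20]. In part (i) all the matrices $A_i$ are orthogonal projections.

## 6 Conclusion

Efficiency ordering remains informative when SGD has no noise at the optimum. For reversible chains and non-backtracking walks it orders the $L^p$ rates exactly when $p$ is even. For refreshing inputs, asymptotic variances determine the mean-square exponent up to a factor $1+O(\gamma L)$. Our counterexamples for other $p$ use $\gamma L=1$, and we have not determined how large the reversal can be for small step sizes.

## A Proof of Lemma 3.1

Take $\theta^*=0$ and let $v(\zeta,x)=\|x\|^p$, which belongs to $\mathcal P$. Identify $\mathcal P$ with $L^2(\nu;\operatorname{Sym}^p\mathbb R^d)$ through $u(\zeta,x)=\langle u(\zeta),x^{\otimes p}\rangle$. By the Markov property,
$$(\mathcal L^tu)(\zeta,x)=\mathbb E[u(Z_t,M_tx)\mid Z_0=\zeta].$$
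Rotation invariance gives $\mathbb E\,\theta_0^{\otimes p}=c_0v$ for some $c_0>0$. Hence
$$m_X(t)=c_0\langle v,\mathcal L^tv\rangle.\tag{5}$$

**(i)** Give $\mathcal P$ the supremum norm over $\zeta\in\mathcal Z$ and $\|x\|=1$. The operator $\mathcal L$ preserves pointwise inequalities, so the induced norm of $\mathcal L^t$ is
$$N_t=\max_{\zeta,\ \|x\|=1}\mathbb E[\|M_tx\|^p\mid Z_0=\zeta].$$
Thus $N_t\ge\rho^t$ and $N_t^{1/t}\to\rho$. The map $M\mapsto(\mathbb E\|M\theta_0\|^p)^{1/p}$ is a norm on matrices, so for some constant $C$,
$$(\min\nu)\,N_t\le\mathbb E\|M_t\|^p\le C\,m_X(t)\le C\,m_X(0)\,N_t.$$
This proves the first two claims. If $\rho>0$, it also shows that $R_X(z)=c_0\langle v,(I-z\mathcal L)^{-1}v\rangle$ tends to infinity as $z\uparrow1/\rho$. So $\rho$ is an eigenvalue.

**(ii)** Let $c>0$ not be an eigenvalue of $\mathcal L$, and put $V=(cI-\mathcal L)^{-1}v$, so that $\mathcal LV=cV-v$. Since $\gamma L\le2$, the norm $\|\theta_t\|$ never increases. Also $\theta_{t+1}=A_{X_{t+1}}\theta_t+o(\|\theta_t\|)$. For small $\delta$ and $\|\theta_0\|\le\delta$, the term $-v$ absorbs the linearization error, and we obtain
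$$\mathbb E[V(Z_t,\theta_t)\mid Z_0]\le c^tV(Z_0,\theta_0).\tag{6}$$

If $c>\rho$, then $V=\sum_{t\ge0}c^{-t-1}\mathcal L^tv\ge v/c$ pointwise. So (6) gives $\mathbb E\|\theta_t\|^p=O(c^t)$.

If $c<\rho$, then $V(\zeta,x)<0$ for some $(\zeta,x)$. Otherwise we would have $v\le cV$ and $\mathcal LV\le cV$, hence $\mathcal L^tv\le c^{t+1}V$ and $\rho\le c$. Take $\theta_0$ to be a small positive multiple of $x$ and apply (6) on the event $Z_0=\zeta$. Since $|V|$ is at most a constant times $v$, the moment $\mathbb E\|\theta_t\|^p$ is at least a positive multiple of $c^t$.

Letting $c\to\rho$ proves the claim. ∎

## B Proof of Theorem 3.2 and Corollary 3.3

### B.1 Proof of Theorem 3.2

Let $S$ and $T$ act on $\mathcal P$ in the variable $\zeta$, and define $(Du)(\zeta)=A_{\phi(\zeta)}^{\otimes p}u(\zeta)$. The operator $D$ is self-adjoint, and $D\ge_L0$ if $\gamma L\le1$. It commutes with every kernel that preserves $\phi$, so $B=DT$ is self-adjoint.

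We have $\mathcal L=TSD$, which has the same spectrum as $SB$. Since $Sv=Tv=v$, equation (5) gives
$$R(z)=c_0\langle v,(I-zSB)^{-1}v\rangle\qquad\text{whenever }z\rho<1.\tag{7}$$

For $s\in[0,1]$ let $S_s=(1-s)S_Y+sS_X$ and $T_s=(1-s)T_Y+sT_X$. These kernels define an alternating input, with corresponding $R_s$ and $\rho_s$. Their derivatives in $s$ satisfy $\dot S\le_L0$, $\dot T\le_L0$ and $\dot Sv=0$.

Fix $z$ with $R_0(z)<\infty$. By Lemma 3.1(i), the set
$$O=\{s:R_s(z)<\infty\}=\{s:z\rho_s<1\}$$
is open in $[0,1]$. For $s\in O$, drop the subscript and put
$$w=(I-zSB)^{-1}v,\qquad y=v+zBw.$$
Then $Sy=w$, and therefore $(I-zBS)y=v$. Differentiating (7) gives
$$c_0^{-1}\frac{d}{ds}R_s(z)=z\langle y,(\dot SB+SD\dot T)w\rangle=\langle y,\dot Sy\rangle+z\langle w,D\dot Tw\rangle.$$
The second equality uses $zBw=y-v$, $\dot Sv=0$ and $Sy=w$.

The first term is nonpositive. The second vanishes if $T_X=T_Y$. If instead $\gamma L\le1$, it is nonpositive because $D\ge_L0$ and $\dot T\le_L0$ commute. So $R_s(z)$ is nonincreasing on every interval in $O$.

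Each coefficient of $R_s$ is nonnegative and continuous in $s$. If $[0,s_0)\subset O$, Fatou's lemma therefore gives $R_{s_0}(z)\le R_0(z)$, so $s_0\in O$. As $O$ is open, $O=[0,1]$, and $R_X(z)\le R_Y(z)$. Comparing radii of convergence gives $r_p(X)\le r_p(Y)$. ∎

### B.2 Proof of Corollary 3.3

If $X\ge_EY$, apply (2) and Theorem 3.2 with $T_X=T_Y=I$.

For the converse, fix $g$. Subtracting a constant does not change its AV, so assume $g\le0$. Take $d=1$ and choose $H_i\geq0$ with $A_i=e^{\varepsilon g(i)/p}$, where $\varepsilon>0$. Then $r_p(X)^p$ is the Perron root of $P_X\operatorname{diag}(e^{\varepsilon g})$. The standard expansion of this simple eigenvalue is
$$p\log r_p(X)=\varepsilon\,\mathbb E_\pi g+\tfrac12\varepsilon^2\sigma_X^2(g)+O(\varepsilon^3).$$
The same holds for $Y$. Letting $\varepsilon\downarrow0$ in $r_p(X)\le r_p(Y)$ gives $\sigma_X^2(g)\le\sigma_Y^2(g)$. ∎

## C Proof of Theorem 3.5 and Corollary 3.6

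We use the Cayley transform $\mathcal C(W)=(I-W)(I+W)^{-1}$ to express both the AV and the rate through symmetric forms. Let $\mathcal K$ be the range of $I+S$, on which $\mathcal C(S)$ is well defined.

The kernel $T$ is the identity on the range of $\Pi$, and its spectrum on $\ker\Pi$ lies in $[-\frac12,\frac12]$. Hence
$$K(u)=\langle u,\mathcal C(S)u\rangle+\langle u,\mathcal C(T)u\rangle,\qquad u\in\mathcal K,$$
is well defined and satisfies $K(u)\ge\frac13\|u-\Pi u\|^2$. It is unchanged when a constant is added to $u$. We use the same notation, entrywise, for matrix-valued functions.

### C.1 The asymptotic variance

**Lemma C.1.** *For a refreshing input, $\mathcal I_X(U)=\min\{K(u):u\in\mathcal K,\ \Pi u=U\}$, with $\min\emptyset=\infty$.*

*Proof.* It suffices to treat scalar $U$. Let $g$ be a centered function on $[n]$, and let $w$ solve the Poisson equation $(I-TS)w=g$. The usual formula for an irreducible chain gives $\sigma_X^2(g)=2\langle w,g\rangle-\|g\|^2$.

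Put $u=w+Sw\in\mathcal K$. Since $Tg=g$, we also have $u=(I+T)(Sw+g/2)$. Consequently
$$\mathcal C(T)u=Sw-w+g,\qquad \langle u',\mathcal C(S)u\rangle=\langle u',w-Sw\rangle\quad(u'\in\mathcal K).$$
So the bilinear form of $K$ takes the value $\langle u',g\rangle$ at $(u',u)$. As $K\ge0$, it follows that
$$\max_{u'\in\mathcal K}\{2\langle u',g\rangle-K(u')\}=\langle u,g\rangle=\langle w,g\rangle+\langle TSw,g\rangle=\sigma_X^2(g).$$

Let $J(U)$ denote the minimum in the statement. It is a nonnegative quadratic form on a subspace and is infinite elsewhere, so it is closed and convex. The last display says that $\sup_U\{2\langle U,g\rangle-J(U)\}=\sigma_X^2(g)$ for centered $g$. For other $g$ this supremum is infinite, because $J$ vanishes on constants. Convex duality gives $J=\mathcal I_X$. ∎

### C.2 Proof of Theorem 3.5

Take $p=2$, so that $\mathcal P$ consists of symmetric-matrix-valued functions and $(Du)(\zeta)=A_{\phi(\zeta)}u(\zeta)A_{\phi(\zeta)}$. Write
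$$\kappa=1-\gamma L\ge0.9,\qquad\eta=-\log\kappa,\qquad\lambda=\lambda_X(\gamma).$$
Since $\kappa^t\le\|M_t\|\le1$, we have $0\le\lambda\le\eta$. Put $z_*=1/\rho=e^{2\lambda}\le\kappa^{-2}$.

**Step 1: a symmetric form that detects the rate.** We have $B\ge_L-\frac12I$ and $z_*<2$. So $I+zB$ is positive definite for $0\le z\le z_*$, and we may define
$$Q_z(u)=\langle u,\mathcal C(S)u\rangle+\langle u,\mathcal C(zB)u\rangle,\qquad u\in\mathcal K.$$
For any $w$ and $u=(I+zB)w$, expanding gives
$$(I-S)u+(I+S)\,\mathcal C(zB)u=2(I-zSB)w.$$
For $u\in\mathcal K$, the left side equals $(I+S)(\mathcal C(S)u+\mathcal C(zB)u)$. It vanishes exactly when $\mathcal C(S)u+\mathcal C(zB)u$ is orthogonal to $\mathcal K$, that is, when $u$ lies in the kernel of the form $Q_z$. Moreover, $w=zSBw$ implies $u=(I+S)zBw\in\mathcal K$. Hence $Q_z$ is degenerate if and only if $I-zSB$ is singular.

By Lemma 3.1(i), this first happens at $z=z_*$. Since $Q_0$ is positive definite, continuity shows that $Q_{z_*}$ is nonnegative and vanishes at some $u\ne0$.

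**Step 2: comparison with $K$.** The operators $D$, $T$ and $\Pi$ commute, and they act separately on each set $\phi^{-1}(i)$. On that set the eigenvalues of $z_*D$ are
$$\omega=e^{-2(h-\lambda)},\qquad h=-\tfrac12\log\big((1-\gamma\alpha)(1-\gamma\alpha')\big)\in[0,\eta],$$
where $\alpha,\alpha'$ are eigenvalues of $H_i$. In particular $|\log\omega|\le2\eta$.

On $\ker\Pi$, an eigenvalue $b$ of $T$ satisfies $|b\omega|\le50/81$ throughout the range $|\log\omega|\le2\eta$. In that range,
$$\left|\frac{d\log\mathcal C(b\omega)}{d\log\omega}\right|=\frac{2|b\omega|}{1-b^2\omega^2}\le2.$$
Therefore $\kappa^4\mathcal C(T)\le_L\mathcal C(z_*B)\le_L\kappa^{-4}\mathcal C(T)$ on $\ker\Pi$.

On the range of $\Pi$ we have $\mathcal C(T)=0$. There the eigenvalues of $\mathcal C(z_*B)$ are $\tanh(h-\lambda)=q\,(h-\lambda)$, with $1\ge q\ge1-\eta^2/3\ge\kappa$. Let $h_0=\gamma(\alpha+\alpha')/2$. Then $h_0\le h\le h_0/\kappa$, so
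$$\kappa h_0-\lambda\le\tanh(h-\lambda)\le h_0/\kappa-\kappa\lambda.$$
The numbers $h_0$ are the eigenvalues, in the same basis, of the quadratic form $\Gamma(U)=\gamma\sum_i\pi_i\operatorname{Tr}(U_iH_iU_i)$.

Combining the two subspaces, for $u\in\mathcal K$ and $U=\Pi u$ we get
$$\kappa^4\big(K(u)+\Gamma(U)\big)-\lambda\|U\|^2\le Q_{z_*}(u)\le\kappa^{-4}\big(K(u)+\Gamma(U)\big)-\kappa\lambda\|U\|^2.\tag{8}$$

**Step 3: the two bounds.** Take $u\ne0$ with $Q_{z_*}(u)=0$. Then $U\ne0$, since otherwise (8) would give $Q_{z_*}(u)\ge\kappa^4\|u\|^2/3>0$. The left inequality in (8) and Lemma C.1 give $\lambda\ge\kappa^4\mathcal E_X(\gamma)$.

Next take a minimizer $U$ in (3), and choose $u\in\mathcal K$ with $\Pi u=U$ and $K(u)=\mathcal I_X(U)$. Since $Q_{z_*}(u)\ge0$, the right inequality in (8) gives $\lambda\le\kappa^{-5}\mathcal E_X(\gamma)$. ∎

### C.3 Proof of Corollary 3.6

**(i)** The hypothesis gives $\mathcal I_X\ge c\,\mathcal I_Y$, and so $\mathcal E_X(\gamma)\ge c\,\mathcal E_Y(\gamma/c)$. Apply Theorem 3.5 to both sides, using $1-\gamma L/c\ge1-\gamma L$.

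**(ii)** The numerator and denominator of (3) are sums over the columns of $U$. Write a column as $x+\psi_i$, with $x$ constant and $\mathbb E_\pi\psi=0$. Let $\bar H=\nabla^2f$. Testing the definition of $\mathcal I_X$, coordinate by coordinate, with $g(i)=-2\gamma H_ix$ gives
$$-4\gamma\,\mathbb E_\pi[\psi^THx]\le\mathcal I_X(\psi)+4\gamma^2\Lambda\,x^T\bar Hx.$$
Testing it with $g=\psi/\tau$ gives $\mathcal I_X(\psi)\ge\|\psi\|^2/\tau$. Since $\psi^TH\psi\ge0$,
$$\mathcal I_X(\psi)+\gamma\,\mathbb E_\pi[(x+\psi)^TH(x+\psi)]\ge\tfrac12\mathcal I_X(\psi)+\gamma(1-2\gamma\Lambda)\,x^T\bar Hx\ge\frac{\|\psi\|^2}{2\tau}+\frac{\gamma\mu\|x\|^2}{2}.$$
Thus $\mathcal E_X(\gamma)\ge\frac12\min\{1/\tau,\gamma\mu\}$. Theorem 3.5 completes the proof, as $0.9^4/2>0.3$. ∎

## D Proof of Proposition 4.1

By (4), $T_{\rm NBRW}\le_LT_{\rm SRW}$, so part (i) follows from Theorem 3.2.

For part (ii), both walks satisfy $\|T-\Pi\|\le1/2$. If $TSu=u$, comparing norms gives $Su=\Pi Su$, and hence $u=Su=\Pi u$. On a connected graph such a $u$ is constant. So both chains on $\mathcal Z$ are irreducible, and both inputs are refreshing.

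Since $S$ is an involution, $\mathcal C(S)=0$ on $\mathcal K$. For SRW, $K(u)=\|u-\Pi u\|^2$. For NBRW, the contribution of node $i$ to this sum is multiplied by
$$\mathcal C\Big(-\frac1{d_i-1}\Big)=\frac{d_i}{d_i-2}\ge c.$$
Lemma C.1 gives $\mathcal I_{\rm NBRW}\ge c\,\mathcal I_{\rm SRW}$. Therefore $\mathcal E_{\rm NBRW}(\gamma)\ge c\,\mathcal E_{\rm SRW}(\gamma/c)$, with equality on $k$-regular graphs. Theorem 3.5 yields both claims. ∎

## E Proof of Theorem 5.1

### E.1 Proof of Theorem 5.1 (i)

The construction exploits the classical fact that, for $p>0$, the kernel $|\langle a,a'\rangle|^p$ on the circle is positive definite only when $p$ is even.

**A two-hub walk.** Fix unit vectors $a_0,\dots,a_{2m-1}\in\mathbb R^2$. There are two hubs, labeled $\pm1$. A leaf of type $k$ is attached to hub $(-1)^k$ and has $A=a_ka_k^T$. All other nodes have $A=I$. We take $\gamma=L=1$.

For $s\in\{\frac12,1\}$ and $\ell\in\{1,2\}$, the walk $W(s,\ell)$ chooses between two moves at a hub, each with probability $\frac12$:

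- it visits an attached leaf of uniformly chosen type and returns, which takes two steps;
- it makes an idle move of $\ell$ steps that meets no leaf, ending at the other hub with probability $s$ and at the same hub otherwise.

We claim that the vectors can be chosen so that
$$r_p(W(1,\ell))>r_p(W(\tfrac12,\ell)),\qquad\ell=1,2.\tag{9}$$

If the leaves visited up to time $t$ have types $k_1,\dots,k_j$, then $\|M_t\|=\prod_{i<j}|\langle a_{k_i},a_{k_{i+1}}\rangle|$. Between two leaf visits there are $J$ idle moves with probability $2^{-J-1}$, and $2+\ell J$ steps elapse. Given $J$ and the current type $k$, the next type is $l$ with probability
$$\frac{1+(-1)^{k-l}(1-2s)^J}{2m},\tag{10}$$
where $0^0=1$.

**The case $p>0$.** Let $m=\lfloor p/2\rfloor+2$ and place $a_k$ at angle $\pi k/(2m)$. Put
$$b_0=\frac1{2m}\sum_{k=0}^{2m-1}\Big|\cos\frac{\pi k}{2m}\Big|^p,\qquad b_1=\frac1{2m}\sum_{k=0}^{2m-1}(-1)^k\Big|\cos\frac{\pi k}{2m}\Big|^p.$$
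The Fourier series $|\cos x|^p=\sum_{j\in\mathbb Z}c_je^{2\mathrm ijx}$ converges absolutely. Its coefficients satisfy $c_0>0$, $c_{-j}=c_j$ and, by integration by parts,
$$c_{j+1}=\frac{p/2-j}{p/2+j+1}\,c_j\qquad(j\ge0).$$
Since $p/2$ is not an integer, $c_j>0$ for $0\le j<m$, $c_m<0$, and the signs alternate from then on. Hence
$$b_1=2(c_m+c_{3m}+c_{5m}+\cdots)<0.$$

Consider one passage from a leaf of type $k$ to the next leaf, of random type $l$. By (10), for $z^\ell<2$ the expectation of $z^{2+\ell J}|\langle a_k,a_l\rangle|^p$ is
$$\Phi_s(z)=z^2\left[\frac{b_0}{2-z^\ell}+\frac{b_1}{2-(1-2s)z^\ell}\right],$$
independently of $k$. Being such an expectation, $\Phi_s$ is strictly increasing, and it runs from $0$ to $\infty$ on this range.

Split $\sum_tz^t\,\mathbb E\|M_t\|^p$ at the leaf visits. For $z^\ell<2$ the result is a finite term plus a finite positive multiple of $\sum_j\Phi_s(z)^j$. So the radius of convergence $r_p^{-p}$ is the unique root of $\Phi_s(z)=1$. As $b_1<0$, we have $\Phi_1(z)>\Phi_{1/2}(z)$ for $z>0$, which proves (9).

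**The case $p=0$.** Let $m=2$. Place $a_0$ and $a_2$ at angle $0$, and $a_1$ and $a_3$ at angles $\pm\pi/6$. We have $\mathbb E(1-2s)^J=1/(1+2s)$ and $\mathbb EJ=1$. The chain of leaf types is irreducible, with uniform stationary law. The ergodic theorem gives
$$\log r_0=\frac1{16(2+\ell)}\sum_{k,l}\left(1+\frac{(-1)^{k-l}}{1+2s}\right)\log|\langle a_k,a_l\rangle|.$$
Here
$$\sum_{k,l}(-1)^{k-l}\log|\langle a_k,a_l\rangle|=2\log\tfrac12-8\log\tfrac{\sqrt3}2=2\log\tfrac89<0.$$
So $r_0$ is strictly increasing in $s$, which proves (9).

**Realization by reversible chains.** Use one leaf of each type and $\ell=1$. Then $W(s,1)$ is an irreducible chain, reversible for the law with mass $1/3$ on each hub and $1/(6m)$ on each leaf. Raising $s$ moves probability from the loops at the hubs to the edge between them. So $W(1,1)$ Peskun-dominates $W(\frac12,1)$, and (9) gives the first assertion.

**Realization on a graph.** Use $N\ge2$ leaves of each type, and add $mN$ connector nodes, each adjacent to both hubs. Regard each hub as its own type and all connectors as one type. The matrices $M_t$ depend only on the sequence of types. Under SRW, this sequence is that of $W(\frac12,2)$.

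Under NBRW, a connector is always crossed, and the last two types form a Markov chain. Its state space and stationary law do not depend on $N$. At a hub entered from type $e$, the next type is $e'$ with probability
$$\frac{N_{e'}-\mathbb 1_{\{e=e'\}}}{2mN-1},$$
where $N_{e'}\in\{N,mN\}$ counts the adjacent nodes of type $e'$. As $N\to\infty$, these probabilities converge to those of $W(1,2)$, and each is at least $1-1/N$ times its limit.

For $p>0$, comparing path probabilities gives
$$r_p({\rm NBRW})^p\ge(1-1/N)\,r_p(W(1,2))^p.$$

For $p=0$, add the type of the last leaf visited to the state. Then $\log r_0$ is the stationary mean of a fixed bounded function of the transitions of a finite chain. This chain has a single recurrent class, also in the limit, because a visit to a leaf determines the whole state. Its stationary law is therefore continuous in the transition probabilities, and $r_0({\rm NBRW})\to r_0(W(1,2))$.

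In both cases (9) gives the second assertion for large $N$. ∎

### E.2 Proof of Theorem 5.1 (ii)

Let $a_\pm=(1,\pm1)^T/\sqrt2$. Put $A_1=a_+a_+^T$, $A_3=a_-a_-^T$ and $A_2=A_4=\operatorname{diag}(1,-\varepsilon)$, so that $\gamma L=1+\varepsilon$. Then
$$a_\pm^TA_2a_\mp=\frac{1+\varepsilon}2,\qquad a_\pm^TA_2a_\pm=\frac{1-\varepsilon}2.$$
Every two steps, NBRW multiplies the norm by $(1+\varepsilon)/2$. SRW multiplies it by independent factors equal to $(1+\varepsilon)/2$ or $|1-\varepsilon|/2$, each with probability $\frac12$. So SRW has the strictly smaller rate for every $p\ge0$. ∎

### E.3 Proof of Theorem 5.1 (iii)

Take $\theta^*=0$ and $\gamma H_{1,2}=1+\beta\mp\sqrt\beta>0$. Writing $\theta_t=\beta^{t/2}\psi_t$, the iteration becomes
$$\psi_{t+1}=\xi_{t+1}\psi_t-\psi_{t-1},$$
where $\xi_t=\pm1$ encodes $X_t$.

For uniform i.i.d. input, $\mathbb E\psi_{t+1}^2=\mathbb E\psi_t^2+\mathbb E\psi_{t-1}^2$. The squared mean-square rate is therefore $\beta(1+\sqrt5)/2$.

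The chain that always switches state is reversible and has zero AV. Its two-step transfer matrix for $\psi$ has trace $-3$ and determinant $1$. Its squared rate is therefore $\beta(3+\sqrt5)/2$, which is strictly larger. At $\beta=1/2$ the more efficient input diverges, while the i.i.d. input converges. ∎
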